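# The Price of Dimension in Mining Statistically Significant Connected Subgraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant connected subgraph (MSCS) of a vertex labeled graph is its connected subgraph of largest chi-square value. The labels are either letters from an alphabet of size $k$ or $k$-dimensional z-scores. The contraction algorithm of Arora, Sachan and Bhattacharya came within 96% of the optimum in their experiments. We ask what a polynomial-time algorithm can guarantee as $k$ grows. Assuming the randomized Exponential Time Hypothesis, no such algorithm approximates the MSCS of an $n$-vertex graph within a factor $\sqrt k/\log n$, for any efficiently computable $k=k(n)$ between $\log^3 n$ and $2^{(\log n)^{1/100}}$. This holds for both kinds of labels, on trees with a single branching vertex, and also on graphs with $n^{2-o(1)}$ edges. We then give a randomized polynomial-time algorithm with factor $O(\sqrt k\log^6 n)$ for every graph and every $k$. Under the hypothesis, and in the stated range, the best possible factor is therefore $\sqrt k$ up to powers of $\log n$.

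**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Chi-square; Connected subgraphs; Hardness of approximation; Exponential Time Hypothesis

## 1. MOTIVATION

A region of a network is interesting when its labels are unlikely under a null model. Arora, Sachan and Bhattacharya [3] formalized the search for such regions as the MSCS problem, and applied it to co-location patterns and spatial outliers. Their algorithm contracts edges until few super-vertices remain and then searches exhaustively. They analyze it on dense random graphs and report very small losses on sparse ones.

Their formulation allows many labels, or many attributes per vertex, although their analysis treats this number $k$ as a small constant. A site may carry measurements of many species, however, and a gene may be scored in many experiments. The miner must then discover both a region and the *direction* in which it deviates. Trying one attribute at a time can lose a factor $k$.

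We determine this loss up to logarithmic factors.

- **Lower bound (Theorem 1).** Assume the randomized Exponential Time Hypothesis, and let $k=k(n)$ be efficiently computable with $\log^3n\le k\le 2^{(\log n)^{1/100}}$. Then the factor $\sqrt k/\log n$ cannot be achieved in polynomial time. In particular, neither can $k^{1/2-\varepsilon}\log^c n$, for any constants $\varepsilon>0$ and $c$.
- **Upper bound (Theorem 2).** The factor $O(\sqrt k\log^6n)$ can be achieved in randomized polynomial time on all graphs, and $O(\sqrt k\log^2 n)$ on trees.

The lower bound covers every efficient contraction rule that leaves $O(\log n)$ super-vertices for exhaustive search. It also holds far above the density threshold $kn\ln n$ of [3]. Density alone, without the randomness assumed there, does not make the problem easy.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 proves the lower bound, Section 5 gives the algorithm, and Section 6 lists what remains open.

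## 2. PROBLEM STATEMENT

Let $G$ be an undirected graph with $n$ vertices. A nonempty vertex set is *connected* if it induces a connected subgraph. Norms are Euclidean, and $\log$ has base 2.

### 2.1 Continuous Labeling

Each vertex $v$ carries a vector $z_v\in\mathbb R^k$. With $z(S)=\sum_{v\in S}z_v$, the chi-square value of [3] is

$$X^2(S)=\|z(S)\|^2/|S|. \tag{1}$$

### 2.2 Discrete Labeling

Each vertex carries one of $k$ letters, whose null probabilities are $p_1,\dots,p_k>0$. If letter $i$ occurs $Y_i$ times in $S$, then

$$X^2(S)=\sum_{i=1}^k\frac{(Y_i-|S|p_i)^2}{|S|p_i}. \tag{2}$$

This is Eq. (1) with letter $i$ replaced by $e_i/\sqrt{p_i}-(\sqrt{p_1},\dots,\sqrt{p_k})$. For equiprobable letters, these vectors are integral up to a common scale. It is therefore enough to prove the lower bound for equiprobable letters and the upper bound for vectors.

PROBLEM 1. *Let OPT be the largest chi-square value of a connected set. To approximate the MSCS within a factor $r$, find a connected set $S$ with $X^2(S)\ge \mathrm{OPT}/r$. A randomized algorithm must succeed with probability at least $2/3$.*

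### 2.3 Complexity Assumption

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. We use a standard consequence of the sparsification lemma [14]. Under rETH, satisfiability cannot be decided in randomized time $2^{o(N)}$ for formulas with $N$ clauses, at most three literals per clause, and at most three occurrences per variable.

## 3. RELATED WORK

On a path, the MSCS is the most significant substring [16], which can be found in polynomial time for any alphabet. Our hard instances are *spiders*: paths, called legs, attached to one center. Ideker et al. [13] optimize a one-sided scalar version of Eq. (1) heuristically. Connected scan statistics have exact algorithms that are exponential in the worst case [18], and near-optimal ones that are exponential in the solution size [5]. We know of no published lower bound for the MSCS that grows with $k$, and no published guarantee of the form $\sqrt k\,\mathrm{polylog}\,n$.

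The search for a direction resembles sparse PCA. There, Chan et al. [6] use columns of the input as candidate directions, and exclude constant factors under the Small-Set Expansion hypothesis. Hopkins and Tiegel [12] approximate the $2\to4$ norm in dimension $k$ within $k^{1/8}$, which is $\sqrt k$ for its fourth power. Our Lemma 8 is an elementary relative of these algorithms.

The closest precedent for our reduction is by Dinur and Manurangsi [7]. They use very large local views to get nearly optimal ETH-hardness for 2-CSPs in terms of the number of variables. We need a different guarantee, namely an eigenvalue bound that is nearly the *square* of the completeness. We get it from hyperplanes, using the near-transitivity idea of Raz and Safra [15] and an arithmetization in the style of [4]. The two parameters in Definition 1 are analogues of the collision value and the parameter $\lambda_+$ of Dinur and Steurer [8].

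Our algorithm exploits the freedom to keep or drop the leaves of a tree. Hajiaghayi et al. [11] use the same freedom for Connected Maximum Cut.

## 4. LOWER BOUND

### 4.1 Outline of the Reduction

A connected set through the center of a spider chooses a prefix of each leg. In effect, it chooses one vector from each of several lists.

DEFINITION 1 (SYSTEM). *A* system *$\mathcal V$ consists of $M$ lists $V_1,\dots,V_M$ of vectors. Each list contains $0$ and has at most $L$ members, where $L\ge2$. Put*

$$\mu(\mathcal V)=\max_{v_i\in V_i}\Big\|\frac1M\sum_i v_i\Big\|^2,\qquad \Lambda(\mathcal V)=\max_{\|y\|=1}\frac1M\sum_i\max_{v\in V_i}\langle v,y\rangle^2 .$$

From a formula $\varphi$ and a large prime $q$, we build a system whose nonzero vectors have norm 1. If $\varphi$ is satisfiable then $\mu\ge1/q$, and otherwise $\Lambda$ is roughly at most $1/q^2$. This gap of about $q$ survives a random projection to about $q^2$ dimensions. Finally, we write the projected lists along the legs of a spider.

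Let $\varphi$ be as in Section 2.3, with $N$ sufficiently large. Set

$$n=2^{\lceil N^{0.995}\rceil},\qquad \Delta=\lfloor N^{1/50}\rfloor,\qquad d=80\Delta .$$

Let $\log^3n\le k\le2^{(\log n)^{1/100}}$, and choose a prime $q$ with $\sqrt{k/N}\le q\le2\sqrt{k/N}$. Then

$$q\ge N^{0.99},\qquad \log q\le\log k\le N^{0.01}. \tag{3}$$

Write $\mathbb F=\mathbb F_q$. Degree always means total degree. We use two standard facts about a nonzero polynomial of degree $e<q$. It vanishes on at most an $e/q$ fraction of the points. If it vanishes on a hyperplane, it is divisible by the corresponding linear form, so there are at most $e$ such hyperplanes.

### 4.2 Encoding the Formula

Let $D=\mathrm{diag}(1,2,\dots,10)$. A *test* for maps $F:\mathbb F^{10}\to\mathbb F^K$ consists of a map $\sigma(x)=D(x+s)$ and a predicate on the triple $(x,F(x),F(\sigma x))$.

LEMMA 1. *In randomized polynomial time, with probability $1-o(1)$, we can construct an integer $K=O(N/\Delta^{10})$ and a family of efficiently computable tests with these properties.*

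*(a) If $\varphi$ is satisfiable, some $F$ of degree at most $d$ passes every test at every $x$.*

*(b) Otherwise, every $F$ of degree at most $d$ fails some test on at least $3/4$ of the points $x$.*

PROOF. Let $H=\{0,\dots,\Delta-1\}$ and $g=\Delta^{10}$. Place each clause $c$ and each variable $u$ at independent uniform points $h(c),h(u)\in H^{10}$. There are at most $4N$ objects and at most $3N$ incidences $(c,u)$.

The number of objects at a given point has mean and variance at most $4N/g$. Each incidence shares an object with at most four others. Hence the number of incidences at a given ordered pair of points has mean at most $3N/g^2$ and variance at most $15N/g^2$. Apply Chebyshev's inequality and a union bound. With probability $1-O(g^4/N)=1-o(1)$, every point gets at most $5N/g$ objects and every pair gets at most $4N/g^2$ incidences. Give the objects at each point distinct indices $r(\cdot)\le5N/g$.

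Number the satisfying assignments of clause $c$ by $1,\dots,n_c$, where $n_c\le7$. Let $\pi_{c,u}$ be a polynomial of degree at most 6 that maps each such number to the bit it assigns to $u$. Each incidence imposes two constraints on a clause value $a$ and a variable value $a'$:

$$\prod_{j\le n_c}(a-j)=0,\qquad a'-\pi_{c,u}(a)=0 .$$

Both have the form $C(a,a')=0$ with $\deg C\le7$. All constraints can hold together exactly when $\varphi$ is satisfiable.

For each shift $s\in(H-H)^{10}$ and each $j\le8N/g^2$, form a *batch*. It contains the $j$-th constraint of every pair $(h,h+s)$ that has one. There are $O(N/g)$ batches. Within a batch, the clause points are distinct.

The coordinates of $F$ are polynomials $f_r,f'_r$ for $r\le5N/g$, and ten polynomials $g_{B,1},\dots,g_{B,10}$ for each batch $B$. The test of a batch $B$ with shift $s$ uses $\sigma(x)=D(x+s)$. It requires that

$$\sum_{(C,c,u)\in B}\delta_{h(c)}(x)\,C\big(f_{r(c)}(x),f'_{r(u)}(\sigma x)\big)-\sum_{i=1}^{10}g_{B,i}(x)\prod_{j\in H}(x_i-j) \tag{4}$$

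be zero. Here $\delta_h$ is the indicator polynomial of $h$ on $H^{10}$, of degree at most $10\Delta$.

Suppose $\varphi$ is satisfiable. Interpolate $f_r$ and $f'_r$ with degree at most $10\Delta$ so that $f_{r(c)}(h(c))$ and $f'_{r(u)}(Dh(u))$ are the values in a solution. The first sum in (4) then has degree at most $d$ and vanishes on $H^{10}$. Division by the polynomials $\prod_{j\in H}(x_i-j)$ gives $g_{B,i}$ of degree at most $d$ that make (4) identically zero [2, Theorem 1.1].

Conversely, suppose (4) is identically zero for every batch. Evaluating it at the clause points shows that the values $f_{r(c)}(h(c))$ and $f'_{r(u)}(Dh(u))$ satisfy all constraints. So if $\varphi$ is unsatisfiable, some expression (4) is a nonzero polynomial. Its degree is at most $8d\le q/4$, which gives (b). □

### 4.3 Construction of the System

From now on, hyperplanes pass through the origin. There are $M=(q^{10}-1)/(q-1)\ge q^9$ of them in $\mathbb F^{10}$.

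DEFINITION 2 (VIEW). *A* view *on a hyperplane $T$ is a map $f:T\to\mathbb F^K$ of degree at most $d$ that passes each test at every $x$ for which both $x$ and $\sigma x$ lie in $T$. Views on distinct hyperplanes $T,T'$* agree *if they coincide on $T\cap T'$.*

We first show that a failed test is visible on almost every hyperplane.

LEMMA 2. *If $\varphi$ is unsatisfiable and $F$ has degree at most $d$, then $F$ restricts to a view on at most $8M/q^4$ hyperplanes.*

PROOF. Take the test from Lemma 1(b), with map $\sigma$. For $(a,b)\ne(0,0)$, the kernel of $aI+bD$ has dimension at most 1. So the map $x\mapsto ax+b\,\sigma x$ is at most $q$-to-one. Fix a subspace $U$ of dimension at most 2. There are $q+1$ choices of $(a,b)$ up to scaling, so

$$\#\{x:\text{ some nontrivial combination of }x,\sigma x\text{ lies in }U\}\le(q+1)q^3\le2q^4. \tag{5}$$

Let $E$ be the set of failing points $x$ for which $x$ and $\sigma x$ are linearly independent. Taking $U=\{0\}$ in (5) gives $|E|\ge q^{10}/2$.

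For a uniformly random linear form $\tau$, let $Y$ count the $x\in E$ with $\tau(x)=\tau(\sigma x)=0$. Then $\mathbb EY=|E|/q^2$. Take $U=\mathrm{span}(x,\sigma x)$ in (5). It shows that the events for $x$ and $x'$ are independent for all but $2q^4$ choices of $x'$. Thus $\mathrm{Var}\,Y\le2q^2|E|$, and

$$\Pr[Y=0]\le2q^6/|E|\le4/q^4 .$$

If $F$ restricts to a view on $\ker\tau$, then $Y=0$. Each hyperplane equals $\ker\tau$ with probability at least $1/(2M)$, and the bound follows. □

The next lemma is the core of the reduction.

LEMMA 3. *Let $\varphi$ be unsatisfiable, and choose at most one view $f_T$ on each hyperplane $T$. Then at most $M^2/q^2$ unordered pairs of the chosen views agree.*

PROOF. Suppose not, and form the graph of agreeing pairs. Repeatedly delete vertices of degree below $M/q^2$. A nonempty induced subgraph remains, with minimum degree $\delta\ge M/q^2$. We work in this subgraph.

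*Non-adjacent vertices have few common neighbors.* Let $T,T'$ be distinct and non-adjacent, and put $W=T\cap T'$. Some coordinate of $f_T-f_{T'}$ is a nonzero polynomial on $W$. For every common neighbor $T''$, this polynomial vanishes on $W\cap T''$. Hence $W\cap T''$ is one of at most $d$ hyperplanes of $W$. Each of these lies in $q^2+q+1$ hyperplanes of $\mathbb F^{10}$. So there are at most $c=2dq^2$ common neighbors.

*There is a large clique.* Let $T_0$ have degree exactly $\delta$, with neighborhood $\mathcal N$. By the previous step, at most $cM$ edges join $\mathcal N$ to vertices outside $\mathcal N\cup\{T_0\}$. Therefore at most $4cM/\delta$ members of $\mathcal N$ have more than $\delta/4$ such edges. This number is at most $\delta/2$, since $M\ge16dq^6$.

Each remaining member has at least $3\delta/4-1$ neighbors in $\mathcal N$. Any two of them have at least $\delta/2-2>c$ common neighbors, and so are adjacent. They form a clique $\mathcal K$ with $|\mathcal K|\ge M/(2q^2)$.

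*Most of the clique comes from one polynomial.* We choose $T_1,\dots,T_{d+1}\in\mathcal K$ in turn, with linear forms $\tau_1,\dots,\tau_{d+1}$. Call a hyperplane *blocked* if its form is a combination of at most two forms already chosen. At most $(d+1)^2(q+1)\le M/(4q^2)$ hyperplanes are ever blocked, so each $T_j$ can be chosen unblocked. If $T$ is unblocked, its intersections with the chosen $T_i$ are distinct hyperplanes of $T$.

We construct $F_j$ of degree at most $d$ that equals $f_{T_i}$ on $T_i$ for all $i\le j$. Let $F_1$ be any extension of $f_{T_1}$ of the same degree. Given $F_j$ with $j\le d$, the difference $f_{T_{j+1}}-F_j$ vanishes on $T_{j+1}\cap T_i$ for each $i\le j$. On $T_{j+1}$ it therefore equals $\tau_1\cdots\tau_jQ$, where $\deg Q\le d-j$. Extend $Q$ to $\mathbb F^{10}$ without raising its degree, and put $F_{j+1}=F_j+\tau_1\cdots\tau_jQ$.

Now let $T\in\mathcal K$ be unblocked at the end. The difference $f_T-F_{d+1}$ vanishes on $d+1$ distinct hyperplanes of $T$, so it is zero on $T$. Thus $F_{d+1}$ restricts to a view on at least $M/(4q^2)$ hyperplanes. This contradicts Lemma 2. □

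We now define the system $\mathcal V$. Its space has one coordinate for each element of $\mathbb F^{10}\times\mathbb F^K$. It has one list for each hyperplane $T$, which contains $0$ and the unit vectors

$$v_{T,f}=q^{-9/2}\sum_{x\in T}e_{(x,f(x))},\qquad f\text{ a view on }T .$$

There are at most $q^{K(d+1)^9}$ maps of degree at most $d$ on $T$. By (3), we can take

$$\log L=O\big((N/\Delta)\log q\big)=O(N^{0.99}). \tag{6}$$

The whole system can be listed in time $2^{O(N^{0.99})}=n^{o(1)}$.

LEMMA 4. *If $\varphi$ is satisfiable, then $\mu(\mathcal V)\ge1/q$. Otherwise, $\Lambda(\mathcal V)\le2d/q^2$.*

PROOF. In the first case, choose the restrictions of the map $F$ from Lemma 1(a). The average of their vectors is supported on at most $q^{10}$ coordinates and has coordinate sum $q^{9/2}$. By Cauchy–Schwarz, its squared norm is at least $1/q$.

In the second case, choose any vector $v_T$ from each list. Agreeing views have inner product $1/q$. Views that do not agree coincide on at most a $d/q$ fraction of $T\cap T'$, so their inner product is at most $d/q^2$. Lemma 3 gives

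$$\sum_{T,T'}\langle v_T,v_{T'}\rangle^2\le M+\frac{2M^2}{q^4}+\frac{d^2M^2}{q^4}\le\frac{4d^2M^2}{q^4}.$$

For a unit vector $y$, the sum $\sum_T\langle v_T,y\rangle^2$ is at most the largest eigenvalue of the Gram matrix. That eigenvalue is at most the Frobenius norm, and hence at most $2dM/q^2$. □

### 4.4 Reduction of the Dimension

LEMMA 5. *Let $\mathcal V$ be a system of vectors of norm at most 1. Let $A$ be a matrix of independent uniform signs with $k'$ rows. With probability at least $0.99-8/k'$,*

$$\mu(A\mathcal V)\ge k'\mu(\mathcal V)/2\qquad\text{and}\qquad\Lambda(A\mathcal V)=O\big(k'\Lambda(\mathcal V)+\log L\big).$$

PROOF. For fixed $x$, the variable $\|Ax\|^2$ has mean $k'\|x\|^2$ and variance at most $2k'\|x\|^4$. Chebyshev's inequality, applied to the average that attains $\mu$, gives the first bound with failure probability at most $8/k'$.

For the second bound, let

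$$\mathcal Q=\Big\{M^{-1/2}\sum_ia_iv_i:\ v_i\in V_i,\ \sum_ia_i^2\le1\Big\}.$$

By Cauchy–Schwarz, $\max_{x\in\mathcal Q}\langle x,y\rangle=\big(\frac1M\sum_i\max_{v\in V_i}\langle v,y\rangle^2\big)^{1/2}$ for every $y$. Hence

$$\sqrt{\Lambda(\mathcal V)}=\max_{x\in\mathcal Q}\|x\|,\qquad\sqrt{\Lambda(A\mathcal V)}=\max_{x\in\mathcal Q}\|Ax\| .$$

Let $\Gamma$ be a standard Gaussian matrix with $k'$ rows, and let $\gamma$ be a standard Gaussian vector. The Chevet–Gordon inequality [10; 19, Section 8.7] states that, for every compact $\mathcal Q$,

$$\mathbb E\max_{x\in\mathcal Q}\|\Gamma x\|\le\sqrt{k'}\max_{x\in\mathcal Q}\|x\|+\mathbb E\max_{x\in\mathcal Q}\langle x,\gamma\rangle .$$

The largest square among $L$ centered Gaussians of variance at most 1 has expectation $O(\log L)$. So the last term is $O(\sqrt{\log L})$.

Write each entry of $\Gamma$ as a sign times an independent magnitude. Jensen's inequality over the magnitudes gives $\mathbb E\max\|Ax\|\le\sqrt{\pi/2}\;\mathbb E\max\|\Gamma x\|$. Markov's inequality finishes the proof. □

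### 4.5 Construction of the Spider

LEMMA 6. *Let $\mathcal W$ be a system in $\mathbb Z^k$ whose vectors have coordinate sum zero and entries in $[-B,B]$, where $B\ge1$ is an integer. Let $n$ exceed a fixed polynomial in $M,L,k,B$. In time $\mathrm{poly}(n)$ we can build an $n$-vertex spider over $k$ equiprobable letters, and a number $Z>0$, such that*

$$\mathrm{OPT}\le48Z\,(1+\Lambda(\mathcal W)),\qquad\text{and}\qquad\mathrm{OPT}\ge Z\mu(\mathcal W)\ \text{ if }\mu(\mathcal W)\ge1 .$$

*Both bounds remain true if the neighbors of the center are joined into a clique.*

PROOF. Give letter $j$ the vector $e_j-\frac1k\mathbf 1$, of norm at most 1, and let $\zeta(S)$ be the sum of these vectors over $S$. Eq. (2) becomes $X^2(S)=k\|\zeta(S)\|^2/|S|$. Put

$$b=kB,\qquad\rho=2Lb^2,\qquad P=2L\rho b,\qquad\text{so that}\quad\rho^2/P=b .$$

Let $[v]$ be a word with $B+v_j$ copies of each letter $j$. It has length $b$ and vector sum $v$. Pad each list with zeros to exactly $L$ members $v^1,\dots,v^L$. Read from the center, the leg of this list is

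$$[0]^{2L\rho}\ [v^1]^\rho\,[-v^1]^\rho\cdots[v^L]^\rho\,[-v^L]^\rho .$$

It has $2P$ vertices, and we call the first $P$ its *stem*. Attach $t\ge2P$ copies of each of the $M$ legs to a center with any label. Let $J=tM$ be the number of legs.

*Lower bound.* Take vectors $v_i$ that attain $\mu\ge1$. In every copy of leg $i$, take the prefix ending after $[v_i]^\rho$, and add the center. This set has at most $3PJ$ vertices, and $\|\zeta(S)\|\ge\rho J\sqrt\mu-1\ge\rho J\sqrt\mu/2$. Therefore $\mathrm{OPT}\ge kbJ\mu/12$.

*Upper bound.* A set within one leg has $X^2\le2kP\le kJ$. Any other connected set $S$ meets each leg in a possibly empty prefix. This is also true after the clique is added.

Let $S'\subseteq S$ consist of the center, if present, and the incomplete final word of each prefix. Then $|S'|\le\min(bJ,|S|)$, so $\|\zeta(S')\|\le\sqrt{bJ|S|}$.

Let $I$ be the set of legs whose whole stem lies in $S$, so $|I|\le|S|/P$. In a leg outside $I$, the complete words sum to zero. In a leg of $I$, they sum to $jv$ for some $0\le j\le\rho$ and some $v$ in its list. For each unit vector $y$, Cauchy–Schwarz gives

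$$\langle\zeta(S\setminus S'),y\rangle\le\rho\sqrt{|I|}\sqrt{J\Lambda}\le\sqrt{bJ\Lambda|S|}.$$

Thus $X^2(S)\le kbJ(1+\sqrt\Lambda)^2\le2kbJ(1+\Lambda)$.

To get exactly $n>4P^2M$ vertices, set $t=\lfloor(n-1)/(2PM)\rfloor$. Take an $n$-vertex subtree of the spider for $t+1$ that contains the spider for $t$. The lower bound for $t$ and the upper bound for $t+1\le2t$ both apply. The lemma follows with $Z=kbtM/12$. □

These lemmas combine to give the main result.

THEOREM 1. *Assume rETH. Let $k=k(n)$ be an integer function, computable in time $\mathrm{poly}(n)$, with $\log^3n\le k\le2^{(\log n)^{1/100}}$ for all large $n$. No randomized polynomial-time algorithm approximates the MSCS within $\sqrt k/\log n$ on $n$-vertex spiders with $k$ equiprobable letters. The same holds for $k$-dimensional continuous labels, and for graphs with $n^{2-o(1)}$ edges in place of spiders.*

PROOF. Given $\varphi$, build $\mathcal V$ and apply Lemma 5 with $k'=\lfloor k/2\rfloor$. Replace each $v$ by $q^{9/2}(Av,-Av)$, appending a zero coordinate if $k$ is odd. The resulting system $\mathcal W$ is integral, has coordinate sums zero, and has entries bounded by $B=q^9$. Its two parameters are $2q^9$ times those of $A\mathcal V$.

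We have $k'/q^2=\Omega(N)$, so (6) gives $\log L=O(k'/q^2)$. By Lemmas 1, 4 and 5, with probability at least $0.98$,

$$\varphi\text{ satisfiable}\ \Rightarrow\ \mu(\mathcal W)\ge k'q^8,\qquad\varphi\text{ unsatisfiable}\ \Rightarrow\ \Lambda(\mathcal W)=O(k'dq^7).$$

The numbers $M,L,k,B$ are all $n^{o(1)}$, so Lemma 6 applies. It gives $\mathrm{OPT}\ge Zk'q^8$ in the first case and $\mathrm{OPT}=O(Zk'dq^7)$ in the second. The ratio of these bounds is

$$\Omega(q/d)=\Omega\big(\sqrt k/N^{0.52}\big).$$

For large $N$ this exceeds $\sqrt k/\log n$, because $\log n\ge N^{0.995}$.

Run the supposed algorithm a constant number of times. Accept if it finds a set of value at least $Zk'q^8\log n/\sqrt k$. This decides $\varphi$ with bounded error in time $\mathrm{poly}(n)=2^{o(N)}$, contradicting rETH.

The continuous case follows from Section 2.2. The spider has $n^{1-o(1)}$ legs, so adding the clique of Lemma 6 gives $n^{2-o(1)}$ edges. □

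## 5. ALGORITHM

We now show that the exponent $1/2$ in Theorem 1 cannot be raised. We treat components separately, so let $G$ be connected.

DEFINITION 3 (COMB). *A* comb *consists of a connected* backbone *and pairwise disjoint connected* teeth *$R_1,\dots,R_t$. Each tooth is disjoint from the backbone and adjacent to it. The size of a comb is its total number of vertices.*

For scalar weights $w$, the two *sides* of a comb are the backbone with all teeth of positive weight, and the backbone with all teeth of negative weight. Both are connected, and their weights differ by $\sum_i|w(R_i)|$. So one side $S$ satisfies

$$|w(S)|\ge\tfrac12\sum_i|w(R_i)|. \tag{7}$$

### 5.1 Choice of a Direction

By [1], one can sample in polynomial time a spanning tree $T$ in which the endpoints of each edge of $G$ have expected distance $O(\log^2n)$. Given a root, decompose $T$ into heavy paths [17] by joining each vertex to a child with the most descendants. A *segment* is a subpath of a heavy path. There are $O(n^2)$ segments.

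LEMMA 7. *Let $S$ be connected in $G$ and contain the root $r$. Let $A$ be the smallest subtree of $T$ containing $S$, and put $W=\|z(S)\|/(2\log n+3)$. Then $\|z_r\|\ge W$, or there is a comb inside $A$ whose teeth are segments and satisfy $\|\sum_iz(R_i)\|\ge W$.*

PROOF. Let $A_j$ consist of the vertices of $A$ whose path to the root has at most $j$ edges outside heavy paths. Put $A_{-1}=\{r\}$ and $B_j=A_j\cup S$. All these sets are connected. Also $B_{-1}=S$, and $A_h=B_h=A$ for $h=\lfloor\log n\rfloor$.

The set $A_j\setminus A_{j-1}$ is a disjoint union of segments, each adjacent to $A_{j-1}$. Deleting $S$ from them leaves segments adjacent to $B_{j-1}$, whose union is $B_j\setminus B_{j-1}$. So each summand in

$$z(S)=z_r+\sum_{j=0}^hz(A_j\setminus A_{j-1})-\sum_{j=0}^hz(B_j\setminus B_{j-1}),$$

other than $z_r$, is the sum over the teeth of a comb. One of the $2h+3$ terms has norm at least $W$. □

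LEMMA 8. *Let $v_1,\dots,v_t\in\mathbb R^k$ have a sum of norm $W>0$, and let $y_0$ be uniform in $\{\pm k^{-1/2}\}^k$. With probability at least $1/12$, either $y=y_0$ or some $y=v_j/\|v_j\|$ satisfies*

$$\sum_i|\langle v_i,y\rangle|\ge W/(12k)^{1/4}.$$

PROOF. Discard zero vectors and put $a=\sum_j\|v_j\|$. We have

$$W^2=\sum_j\|v_j\|\sum_i\big\langle v_i,v_j/\|v_j\|\big\rangle ,$$

so some $v_j/\|v_j\|$ achieves at least $W^2/a$.

Let $Y=\sum_i|\langle v_i,y_0\rangle|$. Khintchine's inequality gives $\mathbb EY\ge a/\sqrt{3k}$, and the triangle inequality in $L^2$ gives $\mathbb EY^2\le a^2/k$. By the Paley–Zygmund inequality, $Y\ge a/\sqrt{12k}$ with probability at least $1/12$. The larger of $W^2/a$ and $a/\sqrt{12k}$ is at least their geometric mean. □

### 5.2 Search along a Direction

Fix weights $w_v=\langle z_v,y\rangle$ and a threshold $\theta>0$. We define disjoint segments called *atoms*.

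Each vertex with $|w_v|\ge\theta/4$ is an atom. Scan each maximal run of other vertices on a heavy path, and close a block as soon as its weight has absolute value at least $\theta/4$. The closed blocks are also atoms. The last block of a run may remain open.

LEMMA 9. *Every segment $R$ with $|w(R)|\ge\theta$ contains an atom.*

PROOF. Otherwise $R$ lies within one run and meets at most two blocks. A closed block has absolute weight below $\theta/2$. Every other prefix of a block has absolute weight below $\theta/4$. So the part of $R$ in its first block, being a difference of two prefixes, has absolute weight below $3\theta/4$. Any part in a second block is a prefix that is not an atom, and has absolute weight below $\theta/4$. Hence $|w(R)|<\theta$. □

The next lemma finds a comb when the possible teeth are disjoint.

LEMMA 10. *Suppose we are given disjoint connected sets, called atoms, and integers $s\ge t\ge15$. If some comb of size at most $s$ has $t$ atoms as teeth, then in polynomial time we can find a comb of size $O(s)$ with $\Omega(t)$ atoms as teeth.*

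The proof is in Appendix A.

**Algorithm 1** Approximating the MSCS

```
sample the spanning tree T and the sign vector y0
for each choice of root do
    record every segment
    for y = y0, and for y = z(R) for each segment R, do
        set w(v) = <z(v), y> for every vertex v
        for each θ = |w(R)| > 0 with R a segment, and all 15 ≤ t ≤ s ≤ n, do
            form the atoms and run the procedure of Lemma 10
            if it returns a comb, record both sides
return the recorded set of largest chi-square value
```

THEOREM 2. *For every graph, every $k$ and both kinds of labels, the MSCS can be approximated within $O(\sqrt k\log^6n)$ in randomized polynomial time. On trees, the factor $O(\sqrt k\log^2n)$ can be achieved.*

PROOF. Let $S$ be optimal, and consider a root in $S$. The subtree $A$ of Lemma 7 is covered by the $T$-paths between the endpoints of the edges of a spanning tree of $G[S]$. By Markov's inequality, $s=|A|=O(|S|\log^2n)$ with probability at least $1/2$.

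In the first case of Lemma 7, the root alone is an $O(\log^2n)$-approximation, and it is recorded. In the second case, apply Lemma 8 to the vectors $z(R_i)$. With probability at least $1/12$, some direction tried by the algorithm gives

$$W':=\sum_i|w(R_i)|=\Omega\big(\|z(S)\|/(k^{1/4}\log n)\big).$$

Here we normalize $y$ to a unit vector, which does not affect the algorithm.

Sort the teeth by decreasing absolute weight. By the bound on the harmonic sum, some $t$ satisfies $t\theta\ge W'/(1+\ln n)$, where $\theta=|w(R_t)|$. If $t<15$, the recorded segment $R_t$ has at most $s$ vertices and absolute weight $\Omega(t\theta)$.

Otherwise, each of $R_1,\dots,R_t$ contains an atom, by Lemma 9. Extend the backbone inside each of these teeth until it is adjacent to that atom. This gives a comb of size at most $s$ with $t$ atoms as teeth. By Lemma 10 and Eq. (7), the algorithm records a set of size $O(s)$ and absolute weight $\Omega(t\theta)$.

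In both cases the recorded set $S'$ satisfies

$$X^2(S')\ge\frac{w(S')^2}{|S'|}=\Omega\Big(\frac{\|z(S)\|^2}{\sqrt k\,|S|\log^6n}\Big).$$

A constant number of repetitions raises the success probability to $2/3$.

If $G$ is a tree, then $A=S$. Eq. (7) shows that some connected set of size at most $|S|$ has absolute weight at least $W'/2$. For each direction, the usual dynamic program finds the heaviest and the lightest subtree of every size. Recording these gives the factor $O(\sqrt k\log^2n)$.

Finally, the square roots in Section 2.2 can be rounded to polynomially many bits. An error of norm $\eta$ per label changes each $\sqrt{X^2}$ by at most $\eta\sqrt n$, while $\mathrm{OPT}\ge\max_v\|z_v\|^2$. □

## 6. CONCLUSIONS AND FUTURE WORK

Under rETH, the best polynomial-time approximation factor for the MSCS is $\sqrt k$, up to powers of $\log n$, whenever $\log^3n\le k\le2^{(\log n)^{1/100}}$. To this accuracy, discrete and continuous labels are equally hard, and spiders are as hard as arbitrary graphs.

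The lower bound is asymptotic and concerns the worst case. It says nothing about constant $k$, and it does not conflict with the experiments of [3]. It remains open to close the logarithmic gap, to derandomize the reduction, and to extend the lower bound to $k=n^{\Omega(1)}$ under a worst-case assumption.

## 7. REFERENCES

[1] I. Abraham, Y. Bartal, and O. Neiman. Nearly tight low stretch spanning trees. In *FOCS*, 2008.

[2] N. Alon. Combinatorial Nullstellensatz. *Combin. Probab. Comput.*, 8:7–29, 1999.

[3] A. Arora, M. Sachan, and A. Bhattacharya. Mining statistically significant connected subgraphs in vertex labeled graphs. In *SIGMOD*, 2014.

[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[5] J. Cadena, F. Chen, and A. Vullikanti. Near-optimal and practical algorithms for graph scan statistics with connectivity constraints. *ACM TKDD*, 13(2), 2019.

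[6] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the approximability of sparse PCA. In *COLT*, 2016.

[7] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[9] N. Garg. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *STOC*, 2005.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[11] M. Hajiaghayi, G. Kortsarz, R. MacDavid, M. Purohit, and K. Sarpatwar. Approximation algorithms for connected maximum cut and related problems. arXiv:1507.00648, 2015.

[12] S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications. arXiv:2605.25303, 2026.

[13] T. Ideker, O. Ozier, B. Schwikowski, and A. F. Siegel. Discovering regulatory and signalling circuits in molecular interaction networks. *Bioinformatics*, 18:S233–S240, 2002.

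[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4):512–530, 2001.

[15] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[16] M. Sachan and A. Bhattacharya. Mining statistically significant substrings using the chi-square statistic. *PVLDB*, 5(10):1052–1063, 2012.

[17] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 26(3):362–391, 1983.

[18] S. Speakman, E. McFowland III, and D. B. Neill. Scalable detection of anomalous patterns with connectivity constraints. *J. Comput. Graph. Statist.*, 24(4):1014–1033, 2015.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

## A. PROOF OF LEMMA 10

PROOF. Put $r=100s/t$, and call the atoms of size at most $r$ *terminals*. At least $t/2$ teeth of the promised comb are terminals. Define a graph $\mathcal H$ on the terminals. Two terminals are adjacent if some path of $G$ joins them with at most $r$ interior vertices, none of which lies in a terminal. Call a terminal *marked* if it has an $\mathcal H$-neighbor of degree at least 3.

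*Step 1: the promised comb meets at least $t/25$ marked terminals.* Contract every terminal to a vertex. Take a rooted spanning tree of the image of the backbone, and attach the terminal teeth as leaves. This tree has at most $s$ vertices.

While at least four teeth remain, take a deepest vertex with at least four teeth below it. Each of its child subtrees has at most three teeth, so some of these subtrees together have between four and six. Remove them. Together with the chosen vertex, called the *top*, they form a *piece*.

We obtain at least $(t/2-3)/6\ge t/20$ edge-disjoint pieces. Each vertex is a non-top vertex of at most one piece. At most $s/r=t/100$ pieces have more than $r$ edges, so at least $t/25$ have at most $r$ edges.

Prune such a piece to the subtree spanned by four of its teeth. It then has exactly four leaves, all terminals. Two of its terminals are adjacent in $\mathcal H$ whenever no terminal lies between them. We claim that one of its terminals has three $\mathcal H$-neighbors in the piece.

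This is clear if a terminal has degree at least 3 in the piece. Otherwise some non-terminal has degree at least 3. Its component among the non-terminals borders at least three terminals, and these are pairwise adjacent in $\mathcal H$. If there are four or more, the claim holds. If there are exactly three, one of them is not a leaf, because the piece has four leaves. That terminal has a third neighbor on its far side.

The three neighbors are marked, and at least one is not the top. So different pieces supply different marked terminals.

*Step 2: connecting many marked terminals.* Let $p=\lceil t/25\rceil$, and choose a representative vertex in each marked terminal. By Step 1, some connected set of at most $s+pr=O(s)$ vertices contains $p$ representatives.

Garg's algorithm [9] finds a tree on at least a prescribed number of vertices, with at most twice the minimum edge cost. Give the edges of $G$ cost 1, attach $n$ leaves of cost zero to each representative, and prescribe $pn+1$ vertices. Any such tree contains at least $p$ representatives. We thus find a connected set $Y$ of size $O(s)$ that meets a set $\mathcal X$ of $p$ marked terminals.

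For each $a\in\mathcal X$, choose a star with three edges in $\mathcal H$ that has $a$ as a leaf. Let $\mathcal X^+$ be the set of terminals in these stars. Let $U$ be the union of $Y$, these terminals, and the paths realizing the star edges. Then $U$ is connected, and $|U|\le|Y|+7pr=O(s)$.

Define $\mathcal H'$ on $\mathcal X^+$ by joining two terminals if some path of $G[U]$ links them and its interior avoids all members of $\mathcal X^+$. This graph is connected. Every member of $\mathcal X$ has a neighbor of degree at least 3 in it.

*Step 3: obtaining many leaves.* In $\mathcal H'$, choose a maximal set of vertices of degree at least 3 with pairwise distances at least 3. Grow a breadth-first forest from these roots to depth 3. By maximality, the forest covers $\mathcal X$. Each root has all its neighbors as children.

A tree of this forest therefore has $\ell\ge3$ leaves and at most $3\ell+1\le10(\ell-2)$ vertices. In any tree with an edge, the number of leaves is $2+\sum_v\max(\deg v-2,0)$. So the sum $\sum_v\max(\deg v-2,0)$ over the forest is at least $p/10$. Extend the forest to a spanning tree of $\mathcal H'$. Degrees do not decrease, so this tree has at least $p/10$ leaves.

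Take its leaves as teeth. As the backbone, take its internal terminals together with the interiors of the paths realizing its edges. The backbone is connected, avoids every tooth, and is adjacent to each. The comb lies in $U$, so it has size $O(s)$, and it has at least $t/250$ teeth. □
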